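# OPTIMAL DETERMINISTIC RATES FOR VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS OF PSEUDO-CONTRACTIVE CUTTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen replaced the Lipschitz assumption on a pseudo-contraction by a cutter condition at its fixed points. We determine what a Lipschitz constant is still worth under this condition. Consider an $L$-Lipschitz pseudo-contractive cutter, $L\ge 1$, and an inverse strongly monotone variational inequality in an infinite-dimensional Hilbert space, with a common solution within distance $R$ of the initial point. We prove that the best joint residual which a deterministic method can guarantee after $N$ evaluations has exact order $R\min\{N^{-1/2},\log^2(2L)/N\}$. If the pseudo-contractive cutter is merely continuous, the optimal resolvent residual has exact order $R\log^2N/N$. This order is attained by an explicit restarted Mann-type method whose outputs converge strongly.

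**Keywords.** Cutter; Fixed point problem; Oracle complexity; Pseudo-contractive mapping; Variational inequality problem.

## 1. Introduction

Let $\mathscr C$ be a nonempty closed convex set in a real Hilbert space $\mathscr H$. For $\mathscr A:\mathscr C\to\mathscr H$, let $VIP(\mathscr C,\mathscr A)$ be the set of $p\in\mathscr C$ with $\langle \mathscr Ap,u-p\rangle\ge0$ for all $u\in\mathscr C$. We study the problem

$$\text{find } p\in\mathscr S:=Fix(\mathscr T)\cap VIP(\mathscr C,\mathscr A), \tag{1.1}$$

where $\mathscr A$ is $\mu$-inverse strongly monotone and $\mathscr T:\mathscr C\to\mathscr C$ is a continuous pseudo-contraction. Zhang and Chen [20] treated (1.1) by the iteration

$$\begin{cases}v_k=\mathscr P_{\mathscr C}(u_k-\alpha_k\mathscr Au_k),\\ u_{k+1}=(1-\beta_k)v_k+\beta_k\mathscr Tv_k,\end{cases}$$

and by a regularized variant of it. In place of a Lipschitz assumption they required

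$$\langle \mathscr Tv-v,\mathscr Tv-p\rangle\le0,\quad \forall v\in\mathscr C,\ p\in Fix(\mathscr T). \tag{1.2}$$

Mappings satisfying (1.2), studied in [2], are called *cutters*, and $I-\mathscr T$ is then called star-cocoercive. No rates are given in [20].

To describe the known rates, let $\mathscr A=0$, $R=\operatorname{dist}(u_0,\mathscr S)$, and let $N$ count evaluations of $\mathscr T$. Under (1.2), the best Mann iterate has $\|u-\mathscr Tu\|=O(R/\sqrt N)$; see, e.g., [8]. For nonexpansive $\mathscr T$, Lieder [13] proved that the Halpern iteration [10]

$$u_{k+1}=\tfrac1{k+2}u_0+\tfrac{k+1}{k+2}\mathscr Tu_k$$

has residual at most $2R/(N+1)$, and Park and Ryu [16] proved that this is optimal. For an $L$-Lipschitz pseudo-contraction on the whole space, the anchored extra-gradient method of Yoon and Ryu [19] gives $O(LR/N)$. To our knowledge, the best available bound for $L$-Lipschitz pseudo-contractive cutters is therefore of order $R\min\{N^{-1/2},L/N\}$.

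This suggests a question. *Condition (1.2) makes the Lipschitz constant unnecessary for convergence. Does it also make it unnecessary for the fast rate $1/N$?*

We show that the factor $L$ can be replaced by $\log^2(2L)$, and by nothing of smaller order until the bound $N^{-1/2}$ takes over. We measure accuracy by

$$r(u)=\|u-\mathscr P_{\mathscr C}(\mathscr Tu-\mu\mathscr Au)\|\quad\text{and}\quad \rho_1(u)=\|u-J_1u\|,$$

where $J_1$ is the resolvent of $I-\mathscr T+\mu\mathscr A+N_{\mathscr C}$. When $\mathscr S\neq\emptyset$, both vanish exactly on $\mathscr S$. When $\mathscr A=0$, $r(u)=\|u-\mathscr Tu\|$. For deterministic methods in infinite dimensions, we obtain the following optimal worst-case orders.

| Pseudo-contractive cutter $\mathscr T$ | Residual | Optimal order |
|---|---|---|
| $L$-Lipschitz, $L\ge1$ | $r$ | $R\min\{N^{-1/2},\log^2(2L)/N\}$ |
| Hölder in the sense of (2.1), $N$ large | $r$ | $R\log^2N/N$ |
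| continuous, $N\ge2$ | $\rho_1$ | $R\log^2N/N$ |
| continuous | $r$ | $RN^{-1/2}$ |

The closest earlier results are the following. Goujaud, Taylor, and Dieuleveut [9] found the optimal rate $1/N$ for *function values* of convex functions with a quadratic upper bound. The subgradients of such functions are monotone and star-cocoercive, and their example $\frac12\|x\|_\infty^2$ already exhibits the obstruction in the last row of the table.

Our upper bounds use an inexact proximal point method [18] with an inner loop of Bruck's type [4]. The idea of strengthening the regularization geometrically is due to Allen-Zhu [1], and Davis and Drusvyatskiy [5] applied it to nonsmooth convex functions. Ji, Lan, and Zhu [11] applied it to stochastic Lipschitz variational inequalities whose variance obeys a bound of the same form as (2.2) below. Their count for accuracy $\varepsilon$ contains the terms $LR/\varepsilon$ and $(R/\varepsilon)\log^3(LR/\varepsilon)$.

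Foster et al. [7] proved that a logarithm is necessary for small gradients with a noisy oracle. Our oracle is exact, and the lower bound rests on a new multiscale resisting oracle in the sense of [15].

## 2. Preliminaries

We write $\mathscr P_{\mathscr C}$ for the metric projection and $N_{\mathscr C}$ for the normal cone. The next facts are standard [3].

**Proposition 2.1.** *Let $u,v\in\mathscr H$ and $w\in\mathscr C$.*

(1) *$w=\mathscr P_{\mathscr C}u$ if and only if $u-w\in N_{\mathscr C}w$.*

(2) *$\|\mathscr P_{\mathscr C}u-\mathscr P_{\mathscr C}v\|^2\le\|u-v\|^2-\|(u-\mathscr P_{\mathscr C}u)-(v-\mathscr P_{\mathscr C}v)\|^2$.*

A mapping $\mathscr B$ is *$\eta$-inverse strongly monotone* if $\langle \mathscr Bu-\mathscr Bv,u-v\rangle\ge\eta\|\mathscr Bu-\mathscr Bv\|^2$. A mapping $\mathscr T$ is *pseudo-contractive* if $I-\mathscr T$ is monotone. For $\nu\in(0,1)$ and $h>0$, we call $\mathscr T$ *$(\nu,h)$-Hölder* if

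$$\|\mathscr Tu-\mathscr Tv\|\le\|u-v\|+h\|u-v\|^\nu,\quad\forall u,v\in\mathscr C. \tag{2.1}$$

This holds if either $\mathscr T$ or $I-\mathscr T$ is Hölder continuous with exponent $\nu$ and constant $h$. With $\mathscr B=I-\mathscr T$, condition (1.2) reads $\|\mathscr Bv\|^2\le\langle \mathscr Bv,v-p\rangle$.

**Lemma 2.2.** [3, 4, 17]

(1) *If $\mathscr F:\mathscr C\to\mathscr H$ is monotone and continuous, then $\mathscr F+N_{\mathscr C}$ is maximal monotone.*

(2) *The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.*

(3) *If $\mathscr U$ is maximal monotone and $\lambda>0$, then $(I+\lambda\mathscr U)^{-1}$ is firmly nonexpansive on $\mathscr H$, with fixed point set $\mathscr U^{-1}(0)$. If this set is nonempty, then $(I+\lambda\mathscr U)^{-1}u\to\mathscr P_{\mathscr U^{-1}(0)}u$ strongly as $\lambda\to\infty$.*

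(4) *The inverse of a maximal monotone, $\eta$-strongly monotone operator is single-valued, everywhere defined, and $\eta$-inverse strongly monotone.*

Our standing assumption is the following.

**(H)** $\mathscr A:\mathscr C\to\mathscr H$ is $\mu$-inverse strongly monotone, $\mathscr T:\mathscr C\to\mathscr C$ is a continuous pseudo-contraction satisfying (1.2), $\mathscr S\ne\emptyset$, $u_0\in\mathscr C$, and $\operatorname{dist}(u_0,\mathscr S)\le R$.

Under (H) we put

$$\mathscr F=I-\mathscr T+\mu\mathscr A,\qquad \mathscr U=\mathscr F+N_{\mathscr C},\qquad J_\lambda=(I+\lambda\mathscr U)^{-1},\qquad \rho_\lambda(u)=\frac{\|u-J_\lambda u\|}{\lambda}.$$

Then $\mathscr U$ is maximal monotone and $r(u)=\|u-\mathscr P_{\mathscr C}(u-\mathscr Fu)\|$. For $u\in\mathscr C$ and $p\in\mathscr S$,

$$\langle \mathscr Fu-\mathscr Fp,u-p\rangle\ge\|u-\mathscr Tu\|^2+\mu^2\|\mathscr Au-\mathscr Ap\|^2\ge\tfrac12\|\mathscr Fu-\mathscr Fp\|^2. \tag{2.2}$$

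Clearly $\mathscr S\subset VIP(\mathscr C,\mathscr F)$. If $u\in VIP(\mathscr C,\mathscr F)$, the left side of (2.2) is nonpositive, so $\mathscr Tu=u$ and then $u\in\mathscr S$. Hence $\mathscr U^{-1}(0)=\mathscr S$. Since $\mu\mathscr A$ is nonexpansive, we also have

$$|r(u)-r(v)|\le2\|u-v\|+\|\mathscr Tu-\mathscr Tv\|. \tag{2.3}$$

**Lemma 2.3.** *Assume (H). Let $p\in\mathscr S$, $\|a-p\|\le R$, $\lambda>0$, and $y=J_\lambda a$. Then*

(1) *$\lambda\rho_\lambda(a)\le R$, $\ r(y)\le\rho_\lambda(a)$, and $\|\mathscr Fy-\mathscr Fp\|^2\le2R\rho_\lambda(a)$;*

(2) *$\rho_{\lambda'}(b)^2\le\rho_\lambda(a)^2+\|b-y\|^2/\lambda'^2$ for all $b\in\mathscr H$ and $\lambda'>0$;*

(3) *$\rho_{\lambda'}(a)\le\rho_\lambda(a)$ for $\lambda'\ge\lambda$.*

*Proof.* Put $v=(a-y)/\lambda$, so that $v-\mathscr Fy\in N_{\mathscr C}y$. Firm nonexpansivity gives $\|a-y\|\le R$ and $\|y-p\|\le R$. From $y=\mathscr P_{\mathscr C}(y-\mathscr Fy+v)$ we get $r(y)\le\|v\|$. Since $\langle v-\mathscr Fy,y-p\rangle\ge0$ and $\langle\mathscr Fp,y-p\rangle\ge0$, (2.2) gives

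$$\|\mathscr Fy-\mathscr Fp\|^2\le2\langle v,y-p\rangle\le2R\|v\|.$$

This proves (1).

Next put $v'=(b-J_{\lambda'}b)/\lambda'$ and $\delta=(b-y)/\lambda'$. Then $J_{\lambda'}b-y=\lambda'(\delta-v')$, and the monotonicity of $\mathscr U$ yields $\langle v'-v,\delta-v'\rangle\ge0$. Thus $v'$ lies in the ball with diameter $[v,\delta]$, and

$$\|v'\|\le\tfrac12\|v+\delta\|+\tfrac12\|v-\delta\|\le(\|v\|^2+\|\delta\|^2)^{1/2}.$$

This is (2). For $b=a$ we have $\delta=(\lambda/\lambda')v$, and the first inequality gives (3). □

The last two lemmas serve the lower bound. They adapt the classical extension arguments of Minty [14] and Debrunner and Flor [6]. We write $\Delta$ for a finite-dimensional probability simplex. For any quadratic form $q$, any $\theta\in\Delta$, and $\bar z=\sum_j\theta_jz_j$,

$$\sum_j\theta_jq(z-z_j)=q(z-\bar z)+\tfrac12\sum_{i,j}\theta_i\theta_jq(z_i-z_j). \tag{2.4}$$

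**Lemma 2.4.** *Let $\phi_j:\Delta\to\mathbb R$ be continuous, with $\sum_j\theta_j\phi_j(\theta)\ge0$ for all $\theta\in\Delta$. Then some $\theta\in\Delta$ satisfies $\phi_j(\theta)\ge0$ for all $j$.*

*Proof.* By Brouwer's theorem, there is $\theta=\mathscr P_\Delta(\theta-\phi(\theta))$. Then $\langle\phi(\theta),\theta'\rangle\ge\langle\phi(\theta),\theta\rangle\ge0$ for every $\theta'\in\Delta$. Take for $\theta'$ the vertices of $\Delta$. □

**Lemma 2.5.** *Let $0<\eta\le1$ and $p\in\mathscr H$. Suppose that the pairs $(x_k,g_k)$, $1\le k\le K$, satisfy*

$$\langle g_i-g_j,x_i-x_j\rangle\ge\eta\|g_i-g_j\|^2,\qquad\langle g_k,x_k-p\rangle>\|g_k\|^2,\qquad\|g_k\|\le G.$$

*Then there is an $\eta$-inverse strongly monotone $\mathscr B:\mathscr H\to\mathscr H$ such that $\mathscr Bx_k=g_k$, $\mathscr B^{-1}(0)=\{p\}$, and*

$$\|\mathscr Bx\|^2\le\langle\mathscr Bx,x-p\rangle,\qquad\|\mathscr Bx\|\le G,\qquad\forall x\in\mathscr H.$$

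*Proof.* We may take $p=0$. Then $\|g_k-x_k/2\|<\|x_k\|/2$, so there is $\kappa\in(0,\frac12)$ with $\|g_k-x_k/2\|\le\kappa\|x_k\|$ for all $k$. On $\mathscr H\times\mathscr H$ define

$$q(x,g)=\langle g,x\rangle-\eta\|g\|^2,$$

$$q_0(x,g)=\kappa^2\|x\|^2-\|g-\tfrac x2\|^2=\langle g,x\rangle-\|g\|^2-(\tfrac14-\kappa^2)\|x\|^2.$$

Then $q\ge q_0$. By Zorn's lemma, the given pairs lie in a maximal set $\Gamma$ such that $q_0(z)\ge0$ and $q(z-z')\ge0$ for all $z,z'\in\Gamma$.

Fix $x\in\mathscr H$ and finitely many $z_j\in\Gamma$. For $\theta\in\Delta$, put

$$\bar z=(\bar x,\bar g)=\sum_j\theta_jz_j,\qquad \bar w=\bar g-\tfrac12\bar x,\qquad\sigma=\tfrac12\sum_{i,j}\theta_i\theta_jq(z_i-z_j)\ge0.$$

Applying (2.4) to $q_0$ at $z=0$ and using $q_0\le q$, we get $q_0(\bar z)+\sigma\ge0$. By the triangle inequality in $\mathscr H\times\mathbb R$,

$$\|\bar w\|\le(\kappa^2\|\bar x\|^2+\sigma)^{1/2}\le\kappa\|x\|+(\kappa^2\|x-\bar x\|^2+\sigma)^{1/2}.$$

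Let $w$ be the projection of $\bar w$ onto the ball of radius $\kappa\|x\|$ about $0$, and set $z=(x,w+x/2)$. Then $z$ is continuous in $\theta$, $q_0(z)\ge0$, and

$$q(z-\bar z)\ge q_0(z-\bar z)=\kappa^2\|x-\bar x\|^2-\|w-\bar w\|^2\ge-\sigma.$$

By (2.4) and Lemma 2.4, some $\theta$ gives $q(z-z_j)\ge0$ for all $j$.

Thus the closed balls $\{g:q_0(x,g)\ge0\}$ and $\{g:q((x,g)-z')\ge0\}$, $z'\in\Gamma$, have the finite intersection property. By weak compactness they have a common point $g$, and $(x,g)\in\Gamma$ by maximality. So $\Gamma$ is the graph of an $\eta$-inverse strongly monotone $\mathscr B_0:\mathscr H\to\mathscr H$. From $q_0\ge0$ on $\Gamma$ we get $\mathscr B_0^{-1}(0)=\{0\}$ and $\|\mathscr B_0x\|^2\le\langle\mathscr B_0x,x\rangle$.

Finally, let $D$ be the closed ball of radius $G>0$ about $0$, and put $\mathscr B=(\mathscr B_0^{-1}+N_D)^{-1}$. By Lemma 2.2, $\mathscr B$ is everywhere defined and $\eta$-inverse strongly monotone. Moreover, $g=\mathscr Bx$ exactly when $g\in D$ and $g=\mathscr B_0(x-\xi)$ for some $\xi\in N_Dg$. Hence $\mathscr Bx_k=g_k$ and $\mathscr B^{-1}(0)=\{0\}$. Since $\langle g,\xi\rangle\ge0$, we also have $\langle g,x\rangle\ge\langle g,x-\xi\rangle\ge\|g\|^2$. □

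## 3. Strong Convergence and Rate Analysis

One *evaluation* means computing $\mathscr Tu$ and $\mathscr Au$ at one point. Our first algorithm is an anchored Mann iteration which is restarted with half the parameter after every $n$ steps. It uses neither $R$ nor a modulus of continuity.

**Theorem 3.1.** *Assume (H). Let $1\le d\le N$ be integers, $n=\lfloor N/d\rfloor$, and $\lambda_s=2^{-s}n/d$. Put $a_0=u_0$ and, for $s=0,\dots,d-1$,*

$$\begin{cases}x_0=a_s,\\[2pt] x_{k+1}=\mathscr P_{\mathscr C}\left(\dfrac{a_s+(k+\lambda_s)x_k+\lambda_s(\mathscr Tx_k-\mu\mathscr Ax_k)}{k+2\lambda_s+1}\right),\quad 0\le k<n,\\[6pt] a_{s+1}=x_n.\end{cases} \tag{3.1}$$

*The output $z_N=a_d$ costs at most $N$ evaluations, and the point $y=J_{\lambda_d}z_N$ satisfies*

$$r(y)\le\rho_{\lambda_d}(z_N)\le\frac{49dR}{n}\le\frac{98d^2R}{N},\qquad\|z_N-y\|\le49R\,2^{-d}. \tag{3.2}$$

*In particular, the following hold for $N\ge2$.*

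(1) *If $d=\lceil\log_2N\rceil$, then $\rho_1(z_N)\le98d^2R/N$, and $z_N\to\mathscr P_{\mathscr S}u_0$ strongly as $N\to\infty$.*

(2) *If $\mathscr T$ is $(\nu,h)$-Hölder and $d=\lceil\nu^{-1}\log_2N\rceil\le N$, then*

$$r(z_N)\le\frac{98d^2R+147R+h(49R)^\nu}{N}.$$

*Proof.* Let $p=\mathscr P_{\mathscr S}u_0$. Consider one stage, with anchor $a=a_s$ and parameter $\lambda=\lambda_s$, and suppose that $\|a-p\|\le R$. Write

$$t_k=k+2\lambda,\quad f_k=\mathscr Fx_k-\mathscr Fp,\quad y_s=J_\lambda a,\quad \varrho_s=\rho_\lambda(a),\quad w_s=\|x_n-y_s\|/\lambda.$$

Then $x_{k+1}=\mathscr P_{\mathscr C}\big((a+t_kx_k-\lambda\mathscr Fx_k)/t_{k+1}\big)$. We compare the iterates first with $p$ and then with $y_s$.

We have $p=\mathscr P_{\mathscr C}(p-\lambda\mathscr Fp/t_{k+1})$. By the convexity of $\|\cdot\|^2$, inequality (2.2), and $t_k\ge2\lambda$,

$$\begin{aligned}t_{k+1}\|x_{k+1}-p\|^2&\le\|a-p\|^2+t_k\Big\|x_k-p-\frac\lambda{t_k}f_k\Big\|^2\\&\le\|a-p\|^2+t_k\|x_k-p\|^2-\frac\lambda2\|f_k\|^2.\end{aligned}$$

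Summation gives

$$\frac\lambda2\sum_{k<n}\|f_k\|^2\le t_n\big(\|a-p\|^2-\|x_n-p\|^2\big).$$

It follows that

$$\|a_{s+1}-p\|\le\|a_s-p\|, \tag{3.3}$$

so that $\|a_s-p\|\le R$ at every stage. Since $\|a-p\|^2-\|x_n-p\|^2\le2R\|a-x_n\|\le2R\lambda(\varrho_s+w_s)$, it also follows that

$$\sum_{k<n}\|f_k\|^2\le4t_nR(\varrho_s+w_s). \tag{3.4}$$

Next, $a-y_s-\lambda\mathscr Fy_s\in N_{\mathscr C}y_s$ gives $y_s=\mathscr P_{\mathscr C}\big((a+t_ky_s-\lambda\mathscr Fy_s)/t_{k+1}\big)$. By the monotonicity of $\mathscr F$,

$$\begin{aligned}t_{k+1}^2\|x_{k+1}-y_s\|^2&\le\|t_k(x_k-y_s)-\lambda(\mathscr Fx_k-\mathscr Fy_s)\|^2\\&\le t_k^2\|x_k-y_s\|^2+\lambda^2\|\mathscr Fx_k-\mathscr Fy_s\|^2.\end{aligned}$$

We sum over $k$, divide by $\lambda^2$, and use (3.4) and Lemma 2.3(1):

$$\begin{aligned}t_n^2w_s^2&\le4\lambda^2\varrho_s^2+2\sum_{k<n}\|f_k\|^2+2n\|\mathscr Fy_s-\mathscr Fp\|^2\\&\le4\lambda R\varrho_s+8t_nR(\varrho_s+w_s)+4nR\varrho_s\\&\le t_nR(12\varrho_s+8w_s).\end{aligned}$$

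Put $\varepsilon=R/n$. Since $t_n\ge n$ and $8\varepsilon w_s\le\frac12w_s^2+32\varepsilon^2$, we obtain

$$w_s^2\le24\varepsilon\varrho_s+64\varepsilon^2. \tag{3.5}$$

Lemma 2.3(2), with $b=a_{s+1}$ and $\lambda'=\lambda_s/2$, now yields

$$\varrho_{s+1}^2\le\varrho_s^2+4w_s^2\le\varrho_s^2+96\varepsilon\varrho_s+256\varepsilon^2\le(\varrho_s+48\varepsilon)^2.$$

As $\varrho_0\le R/\lambda_0=d\varepsilon$, we conclude that $\varrho_d\le49d\varepsilon$. Together with $n\ge N/(2d)$, Lemma 2.3(1), and $\|z_N-y\|=\lambda_d\varrho_d$, this proves (3.2).

In case (1) we have $\lambda_d\le1$, so Lemma 2.3(3) gives the bound on $\rho_1$. By (3.5), $\lambda_0^2w_0^2\le88R^2/d$. Hence (3.3) gives

$$\|z_N-p\|\le\|a_1-p\|\le R\sqrt{88/d}+\|J_{\lambda_0}u_0-p\|.$$

Both $d$ and $\lambda_0$ tend to infinity with $N$, so $z_N\to p$ by Lemma 2.2(3).

In case (2) we have $\|z_N-y\|\le49RN^{-1/\nu}$. By (2.1) and (2.3),

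$$r(z_N)\le r(y)+3\|z_N-y\|+h\|z_N-y\|^\nu,$$

and the stated bound follows. □

For an $L$-Lipschitz mapping, Theorem 3.1 alone gives a factor $\log^2(2LN)$. To remove $N$ from the logarithm, we stop (3.1) after about $\log_2L$ stages and finish with Korpelevich's extra-gradient steps [12].

**Theorem 3.2.** *Assume (H), and let $N\ge1$.*

(1) *Let $x_0=u_0$ and $x_{k+1}=\mathscr P_{\mathscr C}(x_k-\frac12\mathscr Fx_k)$. Then $\min_{k<N}r(x_k)\le3R/\sqrt N$.*

(2) *Let $\mathscr T$ be $L$-Lipschitz, $L\ge1$, and put $d=\lceil\log_2(L+2)\rceil$. There is an explicit method, with parameters depending only on $N$, $L$, and $\mu$, which uses at most $N$ evaluations and returns $z\in\mathscr C$ with $r(z)\le10^4d^2R/N$.*

*Proof.* (1) This estimate is standard. Let $p=\mathscr P_{\mathscr S}u_0$, $f_k=\mathscr Fx_k-\mathscr Fp$, and $\delta_k=x_k-x_{k+1}$. By Proposition 2.1(2) and (2.2),

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\|\tfrac12f_k\|^2-\|\delta_k-\tfrac12f_k\|^2\le\|x_k-p\|^2-\tfrac12\|\delta_k\|^2.$$

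Since $2\delta_k-\mathscr Fx_k\in N_{\mathscr C}x_{k+1}$, we have $x_{k+1}=\mathscr P_{\mathscr C}(x_k-\mathscr Fx_k+\delta_k)$. Hence $r(x_k)\le2\|\delta_k\|$ and $\sum_kr(x_k)^2\le8R^2$.

(2) If $N<25d$, the best iterate in (1) has residual at most $15\sqrt d\,R/N$. Otherwise, let $n=2^m$ be the largest power of two with $25dn\le N$, and put $\lambda_s=2^{-s}n/d$ for all $s\ge0$. Compute $a_d$ by (3.1) with this $n$. Keeping the notation $\varrho_s=\rho_{\lambda_s}(a_s)$ and $y_s=J_{\lambda_s}a_s$, we have $\varrho_d\le49dR/n$.

For $j=0,\dots,m$, put $s=d+j$, $\ell_j=2^{m-j+1}$, and $\mathscr Gu=\lambda_s\mathscr Fu+u-a_s$. Starting from $a_s$, perform $2\ell_j(j+2)$ steps of

$$\begin{cases}v=\mathscr P_{\mathscr C}(u-\tau\mathscr Gu),\\u^+=\mathscr P_{\mathscr C}(u-\tau\mathscr Gv),\end{cases}\qquad\tau=\frac1{2\ell_j},$$

and call the result $a_{s+1}$. The output is $z=a_{d+m+1}$. Since $d\ge2$, the total number of evaluations is at most

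$$dn+8n\sum_{j\ge0}(j+2)2^{-j}=(d+48)n\le25dn\le N.$$

The mapping $\mathscr F$ is $(L+2)$-Lipschitz, and $\lambda_s(L+2)\le2^{m-j}$. So $\mathscr G$ is $\ell_j$-Lipschitz and $1$-strongly monotone. As $y_s\in VIP(\mathscr C,\mathscr G)$, we have $\langle\mathscr Gv,v-y_s\rangle\ge\|v-y_s\|^2$. The projection inequalities for $u^+$ and $v$ then give

$$\begin{aligned}\|u^+-y_s\|^2&\le\|u-y_s\|^2-\|u-u^+\|^2+2\tau\langle\mathscr Gv,y_s-u^+\rangle\\&\le\|u-y_s\|^2-\|u-v\|^2-\|v-u^+\|^2+2\tau\langle\mathscr Gu-\mathscr Gv,u^+-v\rangle-2\tau\|v-y_s\|^2\\&\le\|u-y_s\|^2-\tfrac34\|u-v\|^2-\ell_j^{-1}\|v-y_s\|^2\\&\le\Big(1-\frac1{2\ell_j}\Big)\|u-y_s\|^2,\end{aligned}$$

where the last step uses $\ell_j\ge2$. Thus $\|a_{s+1}-y_s\|^2\le e^{-(j+2)}\lambda_s^2\varrho_s^2$.

The proof of Lemma 2.3(2) does not use the bound $\|a-p\|\le R$, so it gives $\varrho_{s+1}^2\le(1+4e^{-(j+2)})\varrho_s^2$. Since $\sum_{j\ge0}4e^{-(j+2)}<1$, we get $\varrho_{d+m}\le2\varrho_d$. Finally, $\lambda_{d+m}(L+2)\le1$ and $n>N/(50d)$. By (2.3) and $r(y_s)\le\varrho_s$, which likewise holds for any anchor,

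$$r(z)\le r(y_{d+m})+(L+2)\|z-y_{d+m}\|\le2\varrho_{d+m}\le\frac{196dR}n\le\frac{9800d^2R}N.$$

This proves (2). □

## 4. Lower Bound Analysis

We now show that the squared logarithms cannot be avoided. It suffices to take $\mathscr C=\mathscr H$, $\mathscr A=0$, and $u_0=0$. A *deterministic method with $N$ evaluations* chooses points $x_1,\dots,x_{N+1}$, where $x_k$ is an arbitrary function of $\mathscr Tx_1,\dots,\mathscr Tx_{k-1}$, and returns $z=x_{N+1}$. It may know all parameters of the problem class. No span condition is imposed.

**Theorem 4.1.** *Let $N\ge1$, $L\ge1$, $R>0$, $d=\lfloor\log_7L\rfloor$, and $\dim\mathscr H\ge2N+2$. For every deterministic method with $N$ evaluations, there is an $L$-Lipschitz pseudo-contraction $\mathscr T:\mathscr H\to\mathscr H$ satisfying (1.2), with $Fix(\mathscr T)=\{p\}$ and $\|p\|=R$, for which the output satisfies*

$$\|z-\mathscr Tz\|\ge\frac R{10}\min\left\{\frac1{\sqrt{N+1}},\frac{(1+d/7)^2}{N+1}\right\}. \tag{4.1}$$

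*Moreover, $I-\mathscr T$ is $7^{-d}$-inverse strongly monotone and is bounded in norm by $R(1+d/6)/(5\sqrt{N+1})$.*

*Proof.* Put $K=N+1$. Replacing $\mathscr T$ by $\omega\mathscr T(\cdot/\omega)$, $\omega>0$, and rescaling the method accordingly, we may assume that $R=5\sqrt K$. Define

$$M_0=1,\qquad c_s=\frac1{3\sqrt{M_s}},\qquad M_{s+1}=(1+c_s)M_s.$$

Squaring shows that $\sqrt{M_s}+\frac17\le\sqrt{M_{s+1}}\le\sqrt{M_s}+\frac16$. Hence $1+d/7\le\sqrt{M_d}\le1+d/6$.

We answer the queries one at a time, treating the output as a last query, and define $\mathscr T$ afterwards. When $x_k$ is presented, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$. We shall also choose numbers $\pi_{ki}\ge0$ for $i\le k$ and $0\le\gamma_k^0\le\dots\le\gamma_k^d$, and put

$$g_k^s=\sum_{i\le k}\pi_{ki}\gamma_i^se_i,\qquad m_k^s=\sum_{i\le k}\pi_{ki}\gamma_i^s,\qquad0\le s\le d. \tag{4.2}$$

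Here $s$ is an index, and $m_k^s$ is the sum of the coordinates of $g_k^s$. We set $\pi_{ki}=0$ for $i>k$. The answer given to the method is $\mathscr Tx_k=x_k-g_k^d$.

Write $\mathbf z_k=(x_k,(g_k^s)_s,(m_k^s)_s)$, and add an auxiliary record $\mathbf z_0=0$. On such records, consider the quadratic form

$$Q(x,(g^s),(m^s))=\langle g^d,x\rangle-2\sum_{s=0}^d7^{-s}\big(\|g^s\|^2-(m^s)^2\big).$$

We maintain the following properties:

$$m_k^0=1\quad(k\ge1), \tag{4.3}$$

$$\|g_k^s\|^2\le m_k^s\quad(s\le d),\qquad m_k^{s+1}=m_k^s+c_s\big(m_k^s-\|g_k^s\|^2\big)\quad(s<d), \tag{4.4}$$

$$Q(\mathbf z_i-\mathbf z_j)\ge0\quad(i,j\ge0). \tag{4.5}$$

The record $\mathbf z_0$ satisfies (4.4). These properties imply $\|g_k^s\|^2\le m_k^s\le M_s$. The purpose of (4.4) is to force each answer to have either a large norm or a large coordinate sum. The purpose of (4.5) is to make the answers consistent with a Lipschitz pseudo-contraction.

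**Step 1. Construction of the next record.** Suppose that $\mathbf z_0,\dots,\mathbf z_{k-1}$ have been built and that $x_k$ is presented. For $\theta=(\theta_0,\dots,\theta_{k-1})\in\Delta$, let a bar denote the $\theta$-average over the earlier records. By (4.2),

$$W_s:=\sum_{j<k}\theta_j\|g_j^s-\bar g^s\|^2=\sum_{1\le i<k}(\gamma_i^s)^2\sum_{j<k}\theta_j(\pi_{ji}-\bar\pi_i)^2.$$

So $W_s$ is nondecreasing in $s$. Also $W_s\le\sum_j\theta_j\|g_j^s\|^2\le M_s$. Define

$$\gamma^0=\theta_0,\qquad D_s=W_s+\gamma^s-(\gamma^s)^2,\qquad\gamma^{s+1}=\gamma^s+c_sD_s.$$

We claim that $D_s\ge0$ for $0\le s\le d$. Put $\beta_s=(W_s+\frac14)^{1/2}$ and $\zeta_s=\gamma^s-\frac12$, so that $D_s=\beta_s^2-\zeta_s^2$. We have $|\zeta_0|\le\frac12\le\beta_0$. If $|\zeta_s|\le\beta_s$, then $\zeta_{s+1}\ge\zeta_s\ge-\beta_s$, and

$$\beta_s-\zeta_{s+1}=(\beta_s-\zeta_s)\big(1-c_s(\beta_s+\zeta_s)\big)\ge0,$$

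because $2\beta_s\le\sqrt{5M_s}\le1/c_s$. Hence $|\zeta_{s+1}|\le\beta_s\le\beta_{s+1}$, which proves the claim. In particular, $0\le\gamma^0\le\dots\le\gamma^d$.

Define a candidate record $\mathbf z(\theta)=(x_k,(g^s),(m^s))$ by

$$g^s=\bar g^s+\gamma^se_k,\qquad m^s=\bar m^s+\gamma^s.$$

It is continuous in $\theta$. It has the form (4.2), with $\pi_{ki}=\bar\pi_i$ for $i<k$, $\pi_{kk}=1$, and $\gamma_k^s=\gamma^s$. Moreover, $m^0=(1-\theta_0)+\theta_0=1$, and

$$m^s-\|g^s\|^2=\sum_j\theta_j\big(m_j^s-\|g_j^s\|^2\big)+D_s\ge0,$$

$$m^{s+1}-m^s=c_s\sum_j\theta_j\big(m_j^s-\|g_j^s\|^2\big)+c_sD_s=c_s\big(m^s-\|g^s\|^2\big).$$

So (4.3) and (4.4) hold for every $\theta$. It remains to choose $\theta$ so that (4.5) holds. We have

$$\mathbf z(\theta)-\bar{\mathbf z}=\big(x_k-\bar x,(\gamma^se_k),(\gamma^s)\big)$$

and $e_k\perp x_k-\bar x$. Therefore $Q(\mathbf z(\theta)-\bar{\mathbf z})=0$. By (2.4) and the induction hypothesis,

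$$\sum_j\theta_jQ(\mathbf z(\theta)-\mathbf z_j)=\tfrac12\sum_{i,j}\theta_i\theta_jQ(\mathbf z_i-\mathbf z_j)\ge0.$$

Lemma 2.4 provides $\theta$ with $Q(\mathbf z(\theta)-\mathbf z_j)\ge0$ for all $j<k$. We take $\mathbf z_k=\mathbf z(\theta)$.

**Step 2. Construction of $\mathscr T$.** Fix $0\le i,j\le K$, and put $\alpha_s=\|g_i^s-g_j^s\|$ and $b_s=|m_i^s-m_j^s|$. By (4.4),

$$b_{s+1}\le(1+c_s)b_s+2c_s\sqrt{M_s}\,\alpha_s\le\tfrac43b_s+\tfrac23\alpha_s,$$

so $b_{s+1}^2\le\frac{20}9(\alpha_s^2+b_s^2)$. Let $X=2\sum_s7^{-s}\alpha_s^2$ and $Y=2\sum_s7^{-s}b_s^2$. Since $\frac{20}{63}\le\frac13$, we get $Y\le2b_0^2+\frac13(X+Y)$, that is, $Y\le3b_0^2+\frac12X$. Now (4.5) gives

$$\langle g_i^d-g_j^d,x_i-x_j\rangle\ge X-Y\ge7^{-d}\|g_i^d-g_j^d\|^2-3b_0^2. \tag{4.6}$$

For $i,j\ge1$ we have $b_0=0$ by (4.3). For $i=k\ge1$ and $j=0$, (4.6) gives $\langle g_k^d,x_k\rangle\ge-3$.

Put $p=-5(e_1+\dots+e_K)$, so that $\|p\|=R$. Since $m_k^d\ge1$,

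$$\langle g_k^d,x_k-p\rangle\ge5m_k^d-3>m_k^d\ge\|g_k^d\|^2.$$

Lemma 2.5 therefore applies to the pairs $(x_k,g_k^d)$, $1\le k\le K$, with $\eta=7^{-d}$ and $G=\sqrt{M_d}$. Let $\mathscr B$ be the resulting mapping, and put $\mathscr T=I-\mathscr B$. Then $\mathscr T$ is pseudo-contractive, $Fix(\mathscr T)=\{p\}$, and both (1.2) and the last assertion of the theorem hold. Also,

$$\|\mathscr Tu-\mathscr Tv\|^2\le\|u-v\|^2+(1-2\eta)\|\mathscr Bu-\mathscr Bv\|^2.$$

As $\mathscr B$ is $\eta^{-1}$-Lipschitz, $\mathscr T$ has Lipschitz constant at most $\max\{1,\eta^{-1}-1\}\le L$. The mapping $\mathscr T$ reproduces all our answers, so the method applied to $\mathscr T$ returns $z=x_K$.

**Step 3. The residual.** We have $z-\mathscr Tz=g_K^d$. Suppose that $\|g_K^d\|^2\le\frac12$. By (4.2), $\|g_K^s\|^2\le\frac12$ for every $s$, and (4.4) gives

$$m_K^{s+1}-\tfrac12\ge(1+c_s)\big(m_K^s-\tfrac12\big).$$

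Hence $m_K^d\ge M_d/2$. By the Cauchy–Schwarz inequality, $\|g_K^d\|\ge M_d/(2\sqrt K)$. In all cases, then,

$$\|z-\mathscr Tz\|\ge\tfrac12\min\{1,M_d/\sqrt K\}.$$

Since $R=5\sqrt K$ and $M_d\ge(1+d/7)^2$, this gives (4.1). □

**Theorem 4.2.** *Let $\mathscr H$ be infinite-dimensional and $R>0$. There is an absolute constant $c>0$ such that the following hold for every deterministic method with $N$ evaluations and output $z$.*

(1) *If $N\ge2$, some problem satisfying (H) has $\rho_1(z)\ge cR\log^2N/N$.*

(2) *If $\nu\in(0,1)$, $h>0$, and $N\ge N_0(\nu,h,R)$, some problem satisfying (H) with a $(\nu,h)$-Hölder $\mathscr T$ has $r(z)\ge c(1-\nu)^2R\log^2N/N$.*

*Proof.* (1) Put $\eta=N^{-1/2}$ and $\mathscr B=I-\mathscr T$. Extend the method by $N$ steps of

$$u\mapsto\frac{u-\eta\mathscr Bu+\eta z}{1+\eta},$$

starting from $z$, and call the result $z'$. Apply Theorem 4.1 to the extended method, which makes $2N$ evaluations, with $L=\sqrt N$.

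The resulting $\mathscr B$ is $\eta$-inverse strongly monotone, so $I-\eta\mathscr B$ is nonexpansive. The displayed mapping is thus a contraction with factor $(1+\eta)^{-1}$ and fixed point $y=J_1z$. Since $\mathscr By=z-y$ and $(1+\eta)^N\ge N\eta=\eta^{-1}$,

$$\|\mathscr Bz'\|\le\|\mathscr By\|+\eta^{-1}(1+\eta)^{-N}\|z-y\|\le2\rho_1(z).$$

The claim follows from (4.1), because $1+d/7\ge\frac17\log_7L$ and $\log^2N=O(\sqrt N)$.

(2) Apply Theorem 4.1 with $L=N^{(1-\nu)/4}$. Then $\mathscr B=I-\mathscr T$ is $L$-Lipschitz and is bounded by some $G=O(RN^{-1/2}\log N)$. Hence

$$\|\mathscr Bu-\mathscr Bv\|\le(L\|u-v\|)^\nu(2G)^{1-\nu}\le(2GN^{1/4})^{1-\nu}\|u-v\|^\nu.$$

The coefficient tends to $0$ as $N\to\infty$, so $\mathscr T$ is $(\nu,h)$-Hölder for large $N$. The claim again follows from (4.1). □

**Corollary 4.3.** *In an infinite-dimensional Hilbert space, the best residuals that deterministic methods with $N$ evaluations can guarantee under (H) have the orders listed in the table of Section 1. The implied constants are absolute, except in the Hölder case, where they depend on $\nu$ and the statement holds for $N\ge N_0(\nu,h,R)$.*

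*Proof.* The upper bounds are Theorems 3.1 and 3.2, and the lower bounds are Theorems 4.1 and 4.2. For the last row, take $L$ so large that the first term attains the minimum in (4.1). □

**Remark 4.4.** The lower bounds do not cover randomized methods or spaces of fixed dimension. When $\mathscr A\ne0$, the upper bounds concern the joint residuals $r$ and $\rho_1$, and we do not claim the same rates for the two problems in (1.1) separately. The numerical constants have not been optimized.

## 5. Numerical Examples

Both examples below can be checked by hand.

**Example 5.1.** The mapping used as an illustration in [20] is nonexpansive. For one that is not Lipschitz, let $\mathscr H=\mathbb R$, $\mathscr C=[0,2]$, and

$$\mathscr Tu=\frac u4\big(2-\sqrt[3]{u-1}\big).$$

The function $u-\mathscr Tu=\frac u4(2+\sqrt[3]{u-1})$ is increasing and lies between $u/4$ and $3u/4$. So $\mathscr T$ is a pseudo-contractive cutter of $\mathscr C$ into itself, with $Fix(\mathscr T)=\{0\}$. It is Hölder with exponent $\frac13$ and is not Lipschitz at $u=1$. Both parts of Theorem 3.1 apply to it.

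**Example 5.2.** We trace the construction of Theorem 4.1 with $d=1$. The first query $x_1=0$ gives $g_1^0=g_1^1=e_1$. Let the second query be $x_2=-\frac{50}{21}e_1$. For $\theta=(\frac12,\frac12)$ we find $W_0=\frac14$, $\gamma^0=\frac12$, $D_0=\frac12$, and $\gamma^1=\frac23$. Thus

$$g_2^0=\tfrac12e_1+\tfrac12e_2,\quad m_2^0=1,\qquad g_2^1=\tfrac12e_1+\tfrac23e_2,\quad m_2^1=\tfrac76.$$

This $\theta$ is admissible, since

$$Q(\mathbf z_2-\mathbf z_0)=-\tfrac{25}{21}+1+\tfrac4{21}=0,\qquad Q(\mathbf z_2-\mathbf z_1)=\tfrac{25}{21}-1-\tfrac4{21}=0.$$

One extra level has raised the coordinate sum from $1$ to $\frac76$. Each level costs a factor $7$ in the Lipschitz bound, and $d$ levels raise the coordinate sum of every answer of small norm to order $d^2$. This is the source of the factor $\log^2L$.
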